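\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{popy}{Property}

\begin{document}
\title{Critical moments and minimax rates for the semiparametric estimation of the memory parameter of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many moments the i.i.d.\ innovations of a two-sided linear process must have for its memory parameter to be estimated uniformly over a semiparametric class. The answer depends on the smoothness $s\ge0$, in H\"ormander's sense, of the short memory factor of the transfer function. The critical order is $2/(2s+1)$. With $r>2/(2s+1)$ moments and a second order exponent $\beta\le2$, a log-regression of wavelet variances, with enough vanishing moments, converges at the rate
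$$N^{-\beta\gamma},\qquad \gamma=\min\Big\{\frac1{2\beta+1}\,,\,\frac{2s+1-2/r}{2s+\beta}\Big\}.$$
Neither symmetry nor regular variation is assumed. This is the minimax rate when $s>0$, and its exponent is minimax when $s=0$. If some moment of order less than $2/(2s+1)$ is infinite, no estimator is uniformly consistent, even when the innovation law is known and the short memory factor is causal and invertible. For $s=0$, finite variance is necessary and sufficient for uniform consistency.
\end{abstract}

\section{Introduction}
A linear process has memory parameter $d$ when the squared modulus of its transfer function behaves like $c|\lambda|^{-2d}$ at the origin. Semiparametric methods estimate $d$ from $N$ observations, assuming that the relative error of this approximation is $O(|\lambda|^\beta)$. For Gaussian series the best rate is $N^{-\beta/(2\beta+1)}$ (Giraitis {\it et al.}, 1997; see also Soulier, 2009). For linear processes with four moments, Robinson (1995) proved the asymptotic normality of the local Whittle estimator, and his consistency theorem needs only a variance. Wavelet estimators reach the Gaussian rate and are asymptotically normal under four moments (Moulines {\it et al.}, 2008; Roueff and Taqqu, 2009).

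The definition of $d$ involves no moment at all, and second order methods are known to survive some heavy tails. This was shown for sample correlations by Davis and Resnick (1986), for the self-normalized periodogram by Kl\"uppelberg and Mikosch (1994), and for Whittle's estimator of FARIMA models by Kokoszka and Taqqu (1996). Other estimators have been studied in stable fractional models (Stoev and Taqqu, 2005; Ljungdahl and Podolskij, 2019). These works assume stable or regularly varying innovations, and parametric or summable filters. They do not say what can be achieved under a moment condition alone.

This question is raised by Bardet and Bibi (2010), who extend the adaptive wavelet estimator of Bardet {\it et al.} (2008) to two-sided linear processes with symmetric innovations and four moments. Their assumption on the filter bears only on the modulus of the transfer function. Their estimator also performs well on simulated FARIMA series with Burr and Cauchy innovations. They suggest, in their Section 4, that a moment of order $r\ge2$, and possibly of any order $r>0$, should be enough for consistency.

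We show that the values $2$ and $0$ are the two ends of a curve. Let $s$ be the smoothness of the transfer function, defined in Section \ref{Var}. The case $s=0$ is a condition on the modulus only, while FARIMA filters have every smoothness. Set
$$r_s=\frac2{2s+1}.$$
There are three main results.
\begin{enumerate}
\item Under a moment of order $r>r_s$, we compare the wavelet variances with the unobserved sample variance of the innovations. The latter may diverge, but it cancels in a log-regression. For $\beta\le2$ and a wavelet with enough vanishing moments, this gives the rate $N^{-\beta\gamma}$ of the abstract. Given $r$ and $s$, a data-driven scale attains it up to a logarithmic factor.
\item Over two-sided filters and all laws with a bounded $r$-th moment, no estimator has a better rate if $s>0$, or a better exponent if $s=0$. The Gaussian rate is attainable if and only if $r\ge2(2\beta+1)/(4s\beta+\beta+1)$.
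\item For every law having an infinite moment of order less than $r_s$, and for every $N$, the worst-case error in deciding between $d=0$ and $d=-1$ is that of tossing a coin. For $s=0$ this holds for every law with infinite variance. Moreover, for each $r<2$ we construct one stationary, causal, long memory process with $r$ moments, whose filter satisfies the assumption of Bardet and Bibi, and on which the wavelet estimator at prescribed diverging scales below $N^{1-\epsilon}$ is inconsistent.
\end{enumerate}

The exponent $2/(2s+1)$ is classical in harmonic analysis. It governs the $\ell^r$ summability of Fourier coefficients (Sz\'asz, 1922) and multipliers of Hardy spaces (Calder\'on and Torchinsky, 1977). Our lower bound on the rate uses an idea of Bickel and B\"uhlmann (1996): a rare innovation can reproduce a path stored in the filter. Here the path must be stored without changing the modulus, within a smoothness constraint, and reproduced in total variation.

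Section \ref{Var} gives the assumptions and the expansion of the wavelet variance. Section \ref{Est} contains the estimators and their optimality, and Section \ref{Few} the results below the critical moment. All proofs are in Section \ref{Proofs}.

\section{A self-normalized expansion for the sample variance of wavelet coefficients}\label{Var}
Write $z=e^{-i\lambda}$. For $H=\sum_uH_uz^u$, let $H\xi$ be the sequence $(\sum_uH_u\xi_{t-u})_t$. Fix $D\ge1$, $L\ge1$, $s\ge0$, $0<\beta\le2$ and an integer $k\ge D+s+1$. Under heavy tails a fractional process may exist only through its increments. We therefore model the $k$-th differences $Y$ of the series $X$:
\begin{equation}\label{model}
Y_t=\sum_{u\in\Z}\alpha(u)\xi_{t-u},\qquad\sum_{u\in\Z}\alpha(u)z^u=(1-z)^{k-d}A(\lambda).
\end{equation}
The $\alpha(u)$ are real, the $\xi_t$ are i.i.d., and the series converges almost surely. We observe $Y_1,\dots,Y_N$. A stationary process $X=(1-z)^{-d}A\,\xi$ is a particular case.

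Let $\chi:\R\to[0,1]$ be even and $C^\infty$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. On $[-\pi,\pi]$ put $\chi_0=1-\chi$ and $\chi_j(\lambda)=\chi(2^{j-1}\lambda)-\chi(2^j\lambda)$ for $j\ge1$. Define the rescaled Sobolev norms
$$\|H\|_a^2=a\sum_{u\in\Z}\big(1+|u|/a\big)^{2s}|H_u|^2 .$$

\noindent{\bf Assumption A$(\beta,s)$:} {\it $|d|\le D$, and for some $c>0$,}
\begin{align}
\big||A(\lambda)|^2-c\big|&\le cL|\lambda|^\beta\quad\mbox{for }0<|\lambda|\le\pi,\label{A1}\\
\sup_{j\ge0}\|\chi_jA\|_{2^j}&\le L\sqrt c\qquad\mbox{(not imposed if $s=0$).}\label{A2}
\end{align}
The exponent $\beta$ is the $d'$ of Bardet and Bibi, and (\ref{A2}) is H\"ormander's condition. By Lemma \ref{sob} below, it holds for some $L$ if $A$ is $C^{\lceil s\rceil}$ on the circle minus the origin and $|A^{(i)}(\lambda)|\le C|\lambda|^{-i}$ for $i\le\lceil s\rceil$. For $s=1$ this is a global form of the derivative condition of Robinson (1995).

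\medskip
\noindent{\bf Assumption M$(r)$:} {\it $\E|\xi_0|^r\le L$, $\ \inf_y\Pr(|\xi_0-y|\ge1)\ge1/L$, and $\E\xi_0=0$ if $r>1$.}

\medskip
\noindent Every non-degenerate law satisfies the second condition for some $L$ after a change of units. We denote by ${\cal P}(r,s,\beta)$ the set of models (\ref{model}) satisfying both assumptions. When $r>r_s$, the convergence in (\ref{model}) follows from these assumptions.

Let $\phi\ne0$ be a real $C^\infty$ function supported in $(0,1)$. For integers $a\ge1$, define
$$e(a,b)=a^{k-1/2}\sum_t\phi\Big(\frac{t-b}a\Big)Y_t,\qquad T_N(a)=\frac1{N-a}\sum_{b=1}^{N-a}e^2(a,b).$$
After summation by parts, these are the coefficients and the non-decimated variance of Bardet and Bibi for the wavelet $(-1)^k\phi^{(k)}$, with the derivative replaced by a finite difference. Write $e(a,b)=\sum_uh_a(u)\xi_{b-u}$ and $v(a)=\sum_uh_a(u)^2$.

\begin{popy}\label{P1}
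Under Assumption A$(\beta,s)$ there are $a_0$ and $C$, uniform over the class, such that for $a\ge a_0$,
$$\Big|\frac{v(a)}{cK_da^{2d}}-1\Big|\le Ca^{-\beta}\le\frac12,\qquad\sup_\lambda\Big|\sum_uh_a(u)z^u\Big|^2\le Ca\,v(a),\qquad\sum_u\Big(1+\frac{|u|}a\Big)^{2s}h_a(u)^2\le Cv(a).$$
Here $K_d=\frac1{2\pi}\int|x|^{2(k-d)}|\widehat\phi(x)|^2dx$ and $\widehat\phi(x)=\int\phi(t)e^{itx}dt$. If $s>1/2$, then $h_a$ is summable and has sum zero.
\end{popy}

The expectation of $T_N(a)$ may be infinite. Its substitute is $v(a)S_N^2$, where $S_N^2=N^{-1}\sum_{t=1}^N(\xi_t-\bar\xi)^2$ is the sample variance of the innovations. Put
$$\delta_N(a)=N^{2/r-1}(a/N)^{2s}.$$

\begin{prop}\label{main}
Let $r_s<r<4$. There are $C_0=C_0(r,s)$ and $C$ such that, for every model in ${\cal P}(r,s,\beta)$ and all $N\ge C$, $a_0\le a\le N/2$ and $2\le K\le\log^2N$, with probability at least $1-C/K$,
\begin{equation}\label{exp}
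\Big|\frac{T_N(a)}{v(a)}-S_N^2\Big|\le CK^{C_0}\Big(\sqrt{\frac aN}\,S_N^2+\delta_N(a)\Big)\qquad\mbox{and}\qquad S_N^2\ge\frac1C .
\end{equation}
\end{prop}

\begin{rem}
The term $\delta_N(a)$ is the contribution of one innovation of size $N^{1/r}$ lying outside the sample, at a distance of order $N$. Such an innovation affects $T_N(a)$ but not $S_N^2$. Theorem \ref{lower} shows that no estimator can remove its effect on the rate.
\end{rem}

\section{A rate optimal estimator of the memory parameter and an adaptive version}\label{Est}
Fix $\ell\ge2$. Let $\widehat d_N(a)$ be half the least squares slope of $\log T_N(ia)$ on $\log i$, $1\le i\le\ell$. We set it to $0$ if one of these variances vanishes.

\begin{thm}\label{cons}
Fix a non-degenerate law with $\E|\xi_0|^r<\infty$, centered if $r>1$, where either $r>r_s$ or $r=2$. With $a_N=\lceil\log N\rceil$, $\widehat d_N(a_N)-d\to0$ in probability, uniformly over the filters satisfying Assumption A$(\beta,s)$. When $r=2$, this holds for all $a_N\to\infty$ with $a_N=o(N)$.
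\end{thm}

For $r\ge r_s$ define
$$\gamma=\min\Big\{\frac1{2\beta+1}\,,\,\frac{2s+1-2/r}{2s+\beta}\Big\}.$$
The first term is the minimum exactly when $r\ge r^*:=2(2\beta+1)/(4s\beta+\beta+1)$. Since $r^*\le10/3$, we replace any $r\ge4$ by $7/2$ in the upper bounds, which leaves $\gamma$ unchanged.

When $\beta$ and $L$ are unknown, we select the scale by the method of Lepski (1990). Put
$$\varepsilon_N(a)=\sqrt{a/N}+\delta_N(a),\qquad\omega_N=(\log N)^{2C_0+1}.$$
Consider the grid of powers of $2$ in $[\log N,N/(2\ell)]$ for which $\omega_N\varepsilon_N(a)\le1$. Let $\widehat a_N$ be its smallest element $a$ such that $|\widehat d_N(a)-\widehat d_N(a')|\le\omega_N\varepsilon_N(a')$ for all larger elements $a'$.

\begin{thm}\label{upper}
Let $r>r_s$. Then
$$\lim_{x\to\infty}\limsup_{N\to\infty}\sup_{{\cal P}(r,s,\beta)}\Pr\Big(\big|\widehat d_N(\lceil N^\gamma\rceil)-d\big|>xN^{-\beta\gamma}\Big)=0,$$
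and for some $C$, $\ \sup_{{\cal P}(r,s,\beta)}\Pr\big(|\widehat d_N(\widehat a_N)-d|>C\omega_NN^{-\beta\gamma}\big)\to0$.
\end{thm}

\begin{thm}\label{lower}
Let $s>0$, $r\ge r_s$, and let $L$ be large enough. There is $c_1>0$ such that
$$\liminf_{N\to\infty}\ \inf_{\widetilde d}\ \sup_{{\cal P}(r,s,\beta)}\Pr\big(|\widetilde d-d|\ge c_1N^{-\beta\gamma}\big)>0,$$
where the infimum is over all estimators. For $s=0$ and $r\ge2$, the same holds with $N^{-\beta\gamma-\epsilon}$, for every $\epsilon>0$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item For $s>0$ and $r=r_s$ we have $\gamma=0$. Uniform consistency over ${\cal P}(r,s,\beta)$ thus fails at the critical moment itself.
\item Take $\beta=2$. With no smoothness, the critical moment is $2$ and the Gaussian rate $N^{-2/5}$ needs $10/3$ moments. With one derivative, these numbers become $2/3$ and $10/11$. In particular, the rate $N^{-2/5}$ holds for the Burr and Cauchy FARIMA models simulated by Bardet and Bibi, defined through their increments.
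\item For a FARIMA filter $s$ is arbitrary. A moment of any order $r>0$ then gives the rate $N^{-2/5}$, provided $k$ is large enough.
\end{enumerate}
\end{rem}

\section{Innovations with too few moments}\label{Few}
The proof of Theorem \ref{lower} uses two-sided filters and a law depending on $N$. Below the critical moment, neither is needed. Put
$$[H]=\sup_{0<|\lambda|\le\pi}\frac{|H(\lambda)|}{|\lambda|^3}+\sup_{j\ge0}\|\chi_jH\|_{2^j}.$$
For $0<\epsilon_0\le1/100$, let ${\cal C}(s,\epsilon_0)$ be the set of $A=\sum_{u\ge0}A_uz^u$ with real coefficients and $[A-1]\le\epsilon_0$. Such an $A$ is causal, and it is invertible in the sense that $1/A$ is bounded and analytic in the unit disc. It satisfies (\ref{A1}) and (\ref{A2}) for every $\beta\le2$ when $L$ is large enough.

\begin{thm}\label{noinfo}
Fix an innovation law such that
\begin{equation}\label{heavy}
\limsup_{x\to\infty}\ x^{r_s}\,\E\min(1,\xi_0^2/x^2)=\infty .
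\end{equation}
Let $k\ge0$ be any integer, and let $d_0\ne d_1$ be such that the series $(1-z)^{k-d_i}\xi$ converge almost surely (for instance $d_0=0$, $d_1=-1$). For every $N$ and every estimator $\widetilde d=\widetilde d(Y_1,\dots,Y_N)$,
$$\max_{i=0,1}\ \sup_A\ {\Pr}_{d_i,A}\Big(|\widetilde d-d_i|\ge\frac{|d_1-d_0|}2\Big)\ge\frac12,$$
where $A$ ranges over the elements of ${\cal C}(s,\epsilon_0)$ for which (\ref{model}) converges.
\end{thm}

For $s=0$, (\ref{heavy}) means $\E\xi_0^2=\infty$. For any $s$, its failure implies $\Pr(|\xi_0|>x)=O(x^{-r_s})$, so that all moments of order less than $r_s$ are finite. Theorems \ref{cons} and \ref{noinfo} therefore give the following.

\begin{cor}
Fix a known non-degenerate law, centered if it is integrable, and let $L$ be large enough. Consider estimators of $d$ that are consistent uniformly under Assumption A$(\beta,s)$. For $s=0$, one exists if and only if $\E\xi_0^2<\infty$. For $s>0$, one exists if some moment of order greater than $r_s$ is finite, and none exists if some moment of order less than $r_s$ is infinite.
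\end{cor}

For the wavelet estimator, the failure also occurs at a single process.

\begin{thm}\label{point}
Let $\xi_0$ be symmetric stable with index $\nu<r_s$. Let $k\ge D+1/\nu+1$ and $-D\le d<d_1\le D$. Let ${\cal A}_N$ be deterministic sets of $O(\log N)$ scales, with $\min{\cal A}_N\to\infty$ and $\max{\cal A}_N\le N^{1-\epsilon}$ for some $\epsilon>0$. There are $A\in{\cal C}(s,\epsilon_0)$ and $N_i\to\infty$ such that the process (\ref{model}), whose memory parameter is $d$, satisfies
$$\max_{a\in{\cal A}_{N_i}}\big|\widehat d_{N_i}(a)-d_1\big|\longrightarrow0\quad\mbox{in probability.}$$
If $d_1<1-1/\nu$, the stationary process $X=(1-z)^{-d}A\,\xi$ is itself well defined.
\end{thm}

\begin{rem}
\begin{enumerate}
\item Given $r<2$, take $s=0$, $\max(1,r)<\nu<2$ and $0<d<d_1<1-1/\nu$. The squared gain of $X$ is $|\lambda|^{-2d}(1+d\lambda^2/12+o(\lambda^2))$. This is the expansion assumed by Bardet and Bibi, with $d'=2$, and $\E|\xi_0|^r<\infty$. No data-driven choice of the scale within ${\cal A}_N$ restores consistency.
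\item We do not analyze the particular selection rule of Bardet and Bibi. Theorem \ref{noinfo} concerns uniform consistency, and we leave open whether an estimator of another kind can be consistent at each fixed filter below the critical moment. For $s>0$, the corollary does not classify the laws whose moment index is exactly $r_s$.
\end{enumerate}
\end{rem}

\section{Proofs}\label{Proofs}
The letter $C$ denotes constants depending only on the fixed parameters, and $|\cdot|$ is the Euclidean norm. For independent random vectors $U_t$ and $0<q\le2$, with $U_t$ centered if $q>1$,
\begin{equation}\label{vbe}
\E\Big|\sum U_t\Big|^q\le4\sum\E|U_t|^q .
\end{equation}
For $q\le1$ this is subadditivity. For $q>1$ it follows by symmetrization, since for random signs $\E|\sum\pm u_t|^q\le(\sum|u_t|^2)^{q/2}\le\sum|u_t|^q$.

\begin{lem}\label{sob}
Let $M\ge1$ and let $H$ be $C^{\lceil s\rceil}$ on the circle minus the origin. If $|H^{(i)}(\lambda)|\le(M+|\lambda|^{-1})^i\Psi(\lambda)$ for $0\le i\le\lceil s\rceil$, then
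$$\|\chi_jH\|_{2^j}^2\le C(1+M2^{-j})^{2s}\,2^j\int_{{\rm supp}\,\chi_j}\Psi^2 .$$
\end{lem}
\begin{proof}
Put $M_j=M+2^j$. Then $(1+|u|2^{-j})^{2s}\le(M_j2^{-j})^{2s}(1+|u|/M_j)^{2\lceil s\rceil}$. By Leibniz's rule, $|(\chi_jH)^{(i)}|\le CM_j^i\Psi$ on the support of $\chi_j$. Parseval's identity concludes.
\end{proof}

\begin{proof}[Proof of Property \ref{P1}]
By Poisson's formula, the transfer function of $h_a$ is $a^{d+1/2}G_aA$, where
$$G_a(\lambda)=a^{k-d}(1-z)^{k-d}\sum_{n\in\Z}\widehat\phi\big(a(\lambda+2\pi n)\big).$$
On $[-\pi,\pi]$, the sum over $n\ne0$ and its derivatives are $O(a^{-p})$ for every $p$. Also $|1-z|=|\lambda|(1+O(\lambda^2))$. Parseval's identity, the substitution $x=a\lambda$ and (\ref{A1}) give the first assertion.

Since $k-d\ge s+1$ and $\widehat\phi$ is a Schwartz function,
$$|G_a^{(i)}(\lambda)|\le C_i|\lambda|^{-i}\,\Omega(a|\lambda|),\qquad\Omega(x)=\min(x^{s+1},x^{-1}).$$
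The case $i=0$ gives the second assertion.

The third is trivial for $s=0$, so let $s>0$. Put $x_j=a2^{-j}$ and $\widetilde\chi_j=\chi_{j-1}+\chi_j+\chi_{j+1}$, with $\chi_{-1}=0$, so that $\widetilde\chi_j\chi_j=\chi_j$. Integration by parts bounds the $u$-th Fourier coefficient of $\widetilde\chi_jG_a$ by $C\Omega(x_j)2^{-j}(1+|u|2^{-j})^{-s-2}$. The weight $(1+|u|2^{-j})^s$ is submultiplicative, so Young's inequality and (\ref{A2}) give $\|G_a\chi_jA\|_{2^j}\le C\sqrt c\,\Omega(x_j)$. Therefore
$$\|G_aA\|_a\le\sum_jx_j^{1/2}\max(1,x_j^{-s})\,\|G_a\chi_jA\|_{2^j}\le C\sqrt c ,$$
which is the third assertion. If $s>1/2$ it implies $h_a\in\ell^1$, and the transfer function tends to $0$ at the origin.

The same argument with $a=1$ and $(1-z)^{k-d}$ in place of $G_a$ gives $\sum(1+|u|)^{2s}\alpha(u)^2<\infty$. For $r>r_s$, H\"older's inequality gives $\alpha\in\ell^{\min(r,2)}$, and (\ref{model}) converges by (\ref{vbe}).
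\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Write $\delta=\delta_N(a)$. The notation $U\preceq U'$ means $\Pr(|U|>CK^{C_0}U')\le C/K$, with an exponent $C_0$ that depends only on $(r,s)$ and may change from line to line. There are five steps.

\medskip\noindent{\bf Step 1: deterministic bounds.} Let $n=N-a$, $I=\{1,\dots,N\}$ and
$$g_t=\frac{(h_a(b-t))_{1\le b\le n}}{\sqrt{n\,v(a)}}\in\R^n,\qquad w_t=|g_t|^2,\qquad w_t'=w_t-\frac{\I_{t\in I}}N .$$
Then $T_N(a)/v(a)=|\sum_t\xi_tg_t|^2$, $\sum w_t=1$ and $w_t\le2/N$. The second assertion of Property \ref{P1} gives
\begin{equation}\label{op}
\sum_t\langle g_t,y\rangle^2\le C\frac aN|y|^2,\qquad\Big|\sum_tc_tg_t\Big|^2\le C\frac aN\sum_tc_t^2,\qquad\sum_{t,t'}\langle g_t,g_{t'}\rangle^2\le C\frac aN .
\end{equation}
The second bound is dual to the first, and the third follows by taking $y=g_{t'}$.

Let $\rho(t)=1+\min(|t|,|t-N|)$. If $t\notin I$, then $|b-t|\ge\rho(t)$ for $1\le b\le n$. If $t\in I$ and $\rho(t)\ge2a+2$, then $|b-t|\ge\rho(t)/2$ for all other $b$. The third assertion of Property \ref{P1} thus yields
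\begin{equation}\label{edge}
|w_t'|\le\frac CN\Big\{\min\Big(1,\frac a{\rho(t)}\Big)^{2s}+\frac aN\,\I_{t\in I}\Big\},\qquad\sum_{t\notin I,\ \rho(t)\ge M}w_t\le C\Big(\frac aM\Big)^{2s}.
\end{equation}
Let $J=I\cup\{t:\rho(t)\le N/K^2\}$. For $r_s<q\le2$, and also for $q=2$,
\begin{equation}\label{far}
\Big(\sum_{t\notin J}w_t^{q/2}\Big)^{2/q}\le CK^{C_0}N^{2/q-1}(a/N)^{2s}.
\end{equation}
For $q=2$ this is (\ref{edge}). Otherwise, H\"older's inequality bounds the sum over $M\le\rho(t)<2M$ by $CM^{1-q/2}(a/M)^{sq}$. The exponent of $M$ is negative because $q>r_s$, and we sum over $M=2^iN/K^2$.

Finally let $\sigma=\min(s,1/4)$ and $1\le q<2$. Then
\begin{equation}\label{wq}
\Big(\sum_t|w_t'|^q\Big)^{1/q}\le CN^{1/q-1}(a/N)^{2\sigma}\le CN^{1/q-1}\big\{(a/N)^{2s}+\sqrt{a/N}\big\}.
\end{equation}
For $\rho(t)\le N$, sum the first bound of (\ref{edge}) using $2\sigma q<1$. For $\rho(t)>N$, use $\sum w_t^q\le(\max w_t)^{q-1}\sum w_t$ and both bounds.

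\medskip\noindent{\bf Step 2: splitting the innovations.} Let $p=K/N$ and let $\mu$ be a median of $\xi_0$. Breaking ties by independent randomization, choose $x\ge0$ and indicators $B_t$ such that the pairs $(\xi_t,B_t)$ are i.i.d., $\Pr(B_t=1)=p$, and
$$|\xi_t-\mu|\ge x\ \mbox{ if }B_t=1,\qquad|\xi_t-\mu|\le x\ \mbox{ if }B_t=0 .$$
Define
$$m=\E(\xi_0\mid B_0=0),\quad\eta_t=(\xi_t-m)(1-B_t),\quad\zeta_t=(\xi_t-m)B_t,\quad V=\E\eta_0^2,\quad S^2=\frac1N\sum_{t\in I}(\xi_t-m)^2 .$$
We have $|\mu|\le C$, $px^r\le C$ and $|m-\mu|\le x$, so $\E|\zeta_0|^r\le C$. Given all the $(B_t,\zeta_t)$, the $\eta_t$ are independent and centered, with variances at most $2V$.

Let $U=\min((\xi_0-m)^2,4x^2)$, so that $\E U\ge V$. We have $\Pr(|\xi_0-m|\ge x/2)\ge p$. Indeed, this event contains $\{B_0=1\}$ if $|m-\mu|\le x/2$, and otherwise it has probability at least $1/2$. Hence $\E U\ge px^2/4$ and ${\rm Var}\,U\le4x^2\E U\le16(\E U)^2/p$. By Chebyshev's inequality, $S^2\ge V/2$ with probability at least $1-64/K$. Using also M$(r)$ and Markov's inequality, we see that with probability at least $1-C/K$,
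\begin{equation}\label{event}
S^2\ge\max\Big(\frac V2,\frac1{2L}\Big),\qquad\sum_{t\in I}B_t\le K^2,\qquad B_t=0\ \mbox{ whenever }\rho(t)\le N/K^2 .
\end{equation}
On this event, $\sum_t\xi_tg_t=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_{t\in\Z}\eta_tg_t,\qquad Z_2=\sum_{t\in I}\zeta_tg_t,\qquad Z_3=\sum_{t\in\Z}(m+\zeta_t\I_{t\notin J})g_t .$$
The expectations below are not conditioned on (\ref{event}).

\medskip\noindent{\bf Step 3: $|Z_3|^2\preceq\delta$.} If $r\le1$, then $s>1/2$ and $\sum g_t=0$. The claim follows from (\ref{vbe}) and (\ref{far}) with $q=r$.

If $r>1$, then $m=-\E\zeta_0$, so $|m|\le Cp^{1-1/r}$ and
$$Z_3=\sum_{t\notin J}(\zeta_t-\E\zeta_t)g_t+m\sum_{t\in J}g_t .$$
With $q=\min(r,2)$, H\"older's inequality gives $\E|\zeta_0|^q\le Cp^{1-q/r}$. By (\ref{vbe}) and (\ref{far}), the squared norm of the first sum is $\preceq N^{2/r-2/q}N^{2/q-1}(a/N)^{2s}=\delta$. Next,
$$\Big|\sum_{t\in J}g_t\Big|^2\le CK^{C_0}N(a/N)^{2s}.$$
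For $s\le1/2$, (\ref{op}) bounds the left side by $Ca$, which suffices. For $s>1/2$, use $\sum_Jg_t=-\sum_{J^c}g_t$ and (\ref{far}) with $q=1$. Multiplying by $m^2$ proves the claim.

\medskip\noindent{\bf Step 4: off-diagonal terms.} By (\ref{op}), the off-diagonal part of $|Z_1|^2$ has second moment at most $CV^2a/N$. By Cauchy--Schwarz, that of $|Z_2|^2$ is bounded in absolute value by
$$NS^2\Big(\sum_{t\ne t'}B_tB_{t'}\langle g_t,g_{t'}\rangle^2\Big)^{1/2}\preceq NS^2p\sqrt{a/N}\preceq S^2\sqrt{a/N}.$$
In particular $|Z_2|^2\preceq S^2$. Conditioning on all the $(B_t,\zeta_t)$ and using (\ref{op}), we get
$$\langle Z_1,Z_2+Z_3\rangle^2\preceq V\,\frac aN\,|Z_2+Z_3|^2 .$$
Since $Z_3$ is independent of $(B_t)_{t\in I}$,
$$\langle Z_2,Z_3\rangle^2\le NS^2\sum_{t\in I}B_t\langle g_t,Z_3\rangle^2\preceq S^2\,\frac aN\,|Z_3|^2 .$$
Now use Step 3, (\ref{event}), $\sum w_t'=0$ and $(\xi_t-m)^2=\eta_t^2+\zeta_t^2$. We obtain
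\begin{equation}\label{diag}
\frac{T_N(a)}{v(a)}-S^2-\sum_{t\in\Z}w_t'(\eta_t^2-V)-\sum_{t\in I}w_t'\zeta_t^2\ \preceq\ \sqrt{a/N}\,S^2+\delta .
\end{equation}

\noindent{\bf Step 5: diagonal terms.} On (\ref{event}), the last sum in (\ref{diag}) is at most
$$C\big\{K^{4s}(a/N)^{2s}+a/N\big\}\,\frac1N\sum_{t\in I}\zeta_t^2$$
in absolute value. The last average is at most $S^2$. It is also at most $K^2N^{-1}\max_I\zeta_t^2\preceq N^{2/r-1}$. This sum is therefore $\preceq\delta+S^2a/N$.

For the other sum, suppose first that $r\le2$. Then
$$V\le\E(\xi_0-\mu)^2(1-B_0)\le Cx^{2-r}\le CN^{2/r-1}.$$
By (\ref{wq}) with $q=1$, the sum has $L^1$ norm at most $C(\delta+V\sqrt{a/N})$. If $2<r<4$, then $\E|\eta_0|^r\le C$, and (\ref{vbe}) and (\ref{wq}) with $q=r/2$ bound its $L^q$ norm by $C(\delta+\sqrt{a/N})$. In both cases it is $\preceq\delta+S^2\sqrt{a/N}$, by (\ref{event}).

Finally, $S^2-S_N^2=(\bar\eta+\bar\zeta)^2$, with averages over $I$. Here $\E\bar\eta^2=V/N$, and $\bar\zeta^2\le K^2S^2/N$ on (\ref{event}). So $S^2-S_N^2\preceq S^2/N$. As $K\le\log^2N$, we may replace $S^2$ by $S_N^2$ for large $N$.
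\end{proof}

\begin{proof}[Proof of Theorems \ref{cons} and \ref{upper}]
Let $r_s<r<4$. Apply Proposition \ref{main} at the scales $a,\dots,\ell a$, and use Property \ref{P1}. The common factor $cK_dS_N^2$ does not affect the slope. Hence, with probability at least $1-C/K$,
\begin{equation}\label{err}
|\widehat d_N(a)-d|\le C\big(a^{-\beta}+K^{C_0}\varepsilon_N(a)\big),
\end{equation}
provided $K^{C_0}\varepsilon_N(a)$ is below a small constant. Since $2/r-1-2s<0$, we have $\varepsilon_N(\lceil\log N\rceil)\to0$. The estimator is invariant under a change of units, so Theorem \ref{cons} follows for $r>r_s$.

For $r=2$, the off-diagonal part of $|\sum\xi_tg_t|^2$ has variance $O(a/N)$ by (\ref{op}). For every $y>0$,
$$\E\Big|\sum w_t\xi_t^2-\E\xi_0^2\Big|\le y^2\sqrt{2/N}+2\,\E\xi_0^2\I_{|\xi_0|>y}.$$
Thus $T_N(a)/v(a)\to\E\xi_0^2$ uniformly when $a_0\le a=o(N)$, which completes the proof of Theorem \ref{cons}.

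At $a=N^\gamma$, the larger of the two terms of $\varepsilon_N(a)$ equals $a^{-\beta}$. With $K$ fixed and large, (\ref{err}) gives the first assertion of Theorem \ref{upper}.

Let $a^*$ be the power of $2$ in $[N^\gamma,2N^\gamma)$. It belongs to the grid for large $N$, and $a^{-\beta}\le\varepsilon_N(a)$ for $a\ge a^*$. Take $K=\log^2N$ in (\ref{err}). By a union bound, with probability $1-O(1/\log N)$, all grid points $a\ge a^*$ satisfy $|\widehat d_N(a)-d|\le\omega_N\varepsilon_N(a)/2$. Since $\varepsilon_N$ is increasing, $\widehat a_N\le a^*$ on this event. Therefore $|\widehat d_N(\widehat a_N)-d|\le\frac32\omega_N\varepsilon_N(a^*)\le C\omega_NN^{-\beta\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $s>0$. All processes $X$ in this proof are stationary, and we allow the estimator to use $X_1,\dots,X_N$. Replacing $N$ by $N+k$ then gives the theorem. Put $a=N^\gamma$, $\theta=\epsilon a^{-\beta}$ and $\sigma=\min(s,1/4)$, where $\epsilon>0$ is a small constant chosen last.

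\medskip\noindent{\bf Step 1: a Gaussian model with $d=\theta$.} Define $h$ by $1+h(\lambda)=(2/(a|\lambda|))^{2\theta\chi(a\lambda)}$. For $2\theta\le\sigma$,
\begin{equation}\label{hb}
0\le h(\lambda)\le C\theta(a|\lambda|)^{-\sigma}\,\I_{a|\lambda|\le2}.
\end{equation}
Let $P_1$ be the law of standard Gaussian white noise filtered by $\sqrt{1+h}$. Here $d=\theta$ and $A=(1-z)^\theta\sqrt{1+h}$. With $c=(2/a)^{2\theta}$ we have $A/\sqrt c=e^{\theta u}$, where
$$u(\lambda)=\log\frac{1-z}{|\lambda|}+\big(1-\chi(a\lambda)\big)\log\frac{a|\lambda|}2 .$$
Now $|\theta\,{\rm Re}\,u|\le C\epsilon|\lambda|^\beta$, and $|u^{(i)}|\le C_i|\lambda|^{-i}$ for $i\ge1$. By Lemma \ref{sob}, this model belongs to ${\cal P}(r,s,\beta)$.

The covariance matrix of the sample is ${\rm Id}+H$ with $H\ge0$. Its Kullback divergence from white noise is at most ${\rm tr}(H^2)/4\le CN\int h^2\le CN\theta^2/a$. If $\gamma=1/(2\beta+1)$, this is $C\epsilon^2$, and the two-point argument of Giraitis {\it et al.} (1997) concludes. In the remaining case,
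\begin{equation}\label{bal}
N^{1-2/r}\theta=\epsilon(a/N)^{2s},\qquad1\le a\le N^{1/(2\beta+1)} .
\end{equation}

\noindent{\bf Step 2: a random all-pass filter.} Let $\xi_t=G_t+N^{1/r}J_t$, where all variables are independent, $G_t$ is standard normal, and $J_t$ equals $1$ or $-1$ with probability $1/(2N)$ each and $0$ otherwise. This law satisfies M$(r)$ for large $L$, uniformly in $N$.

Let $W$ be an independent centered stationary Gaussian sequence with spectral density $h/(2\pi)$. Put $\tau=s\beta/(4\beta+2)$, and fix an integer $R>4$ with $\tau(R-1)/2>1/r+1/2$. Define
$$\varphi(\lambda)=2N^{-1/r}\,{\rm Im}\sum_u\chi(u/N)W_uz^{RN+u},\qquad\Psi=\sum_{n=0}^{\lceil s\rceil}N^{-n}|\varphi^{(n)}|,\qquad A=\sqrt{1-\varphi^2}+i\varphi .$$
When $\|\Psi\|_\infty\le1/2$, the filter $A$ has real coefficients and $|A|=1$. So $X=A\xi$ satisfies (\ref{A1}) with $d=0$.

We check (\ref{A2}). Each $N^{-n}\varphi^{(n)}$ has the same form as $\varphi$, with another smooth compactly supported taper. Hence, with $F(\lambda)=N(1+N|\lambda|)^{-2s-2}$ and convolution on the circle,
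$$\E\Psi(\lambda)^2\le CN^{1-2/r}(h*F)(\lambda).$$
By (\ref{hb}), $h*F\le C\theta\{a(|\lambda|+1/N)\}^{-\sigma}$ everywhere. For $|\lambda|\ge4/a$ we also have $h*F\le C(\theta/a)F(\lambda/2)\le C\theta(a|\lambda|)^{-2s-2}$. With (\ref{bal}) and $\sigma\le s$, these bounds give
$$\sup_\lambda\E\Psi(\lambda)^2\le C(a/N)^s\le CN^{-4\tau},\qquad\E\,{\cal I}\le C\epsilon,\quad\mbox{where }\ {\cal I}=\int_{-\pi}^\pi(N|\lambda|)^{2s}\Psi(\lambda)^2\frac{d\lambda}{|\lambda|}.$$
By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $O(N)$ is at most twice its maximum on a grid of $O(N)$ points. Gaussian tails and Markov's inequality then show that
$${\cal G}=\{\|\Psi\|_\infty\le N^{-\tau},\ {\cal I}\le\sqrt\epsilon\}$$
has probability at least $1-C\sqrt\epsilon-o(1)$.

On ${\cal G}$, the chain rule gives $|(A-1)^{(n)}|\le CN^n\Psi$ for $n\le\lceil s\rceil$. Lemma \ref{sob} with $M=N$ bounds $\|\chi_j(A-1)\|_{2^j}^2$ by $C{\cal I}$ if $2^j\le N$, and by $C\|\Psi\|_\infty^2$ otherwise. For small $\epsilon$ and large $N$, the law $P_W$ of $X$ given $W\in{\cal G}$ therefore belongs to ${\cal P}(r,s,\beta)$, and $\Pr({\cal G}^c)\le1/8$.

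\medskip\noindent{\bf Step 3: the response to one jump.} Work on ${\cal G}$ and expand $A$ in powers of $\varphi$. The coefficients of this expansion have modulus at most $1$. The polynomial $\varphi^n$ has degree at most $n(R+2)N$ and Fourier coefficients bounded by $N^{-\tau n}$. Hence
\begin{equation}\label{dec}
|A_u|\le2N^{-\tau|u|/((R+2)N)} .
\end{equation}
For $|u|\le N$, the coefficient of $i\varphi$ at lag $RN+u$ is $N^{-1/r}W_u$. The lags of $\varphi^{2n}$ lie within $4nN$ of the even multiples of $RN$, so they miss $RN+u$ when $4n<R-1$. Thus
\begin{equation}\label{rep}
\max_{|u|\le N}\big|N^{1/r}A_{RN+u}-W_u\big|\le2N^{1/r-\tau(R-1)/2}=o(N^{-1/2}).
\end{equation}

By (\ref{dec}), we can fix $R'>R$ so large that the contribution of the jumps $J_t$ with $|t|>R'N$ to $(X_1,\dots,X_N)$ has expected norm $o(1)$, uniformly on ${\cal G}$. Let ${\cal E}$ be the event that the only non-zero $J_t$ with $|t|\le R'N$ is a $+1$ at some $t_0\in[-RN,-RN+N]$. It is independent of $W$ and of the farther jumps. Its probability tends to $c_0=e^{-2R'}/2$.

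\medskip\noindent{\bf Step 4: comparison with $P_1$.} Because $|A|=1$, the sequence $AG$ is standard Gaussian white noise given $(W,J)$. So, given $(W,J)$, the sample is Gaussian with identity covariance. On ${\cal E}\cap{\cal G}$, by Step 3, its mean is $(W_{t-t_0-RN})_{1\le t\le N}$ up to an error of expected norm $o(1)$. The total variation distance between ${\cal N}(y,{\rm Id})$ and ${\cal N}(y',{\rm Id})$ is at most $|y-y'|$. Moreover, white noise plus an independent translate of $W$ has exactly the law $P_1$. For every Borel set ${\cal S}\subset\R^N$ it follows that
$$\E\big[\I_{\cal G}P_W({\cal S})\big]\ge c_0\big(P_1({\cal S})-1/8\big)-o(1),$$
uniformly in ${\cal S}$. Take ${\cal S}=\{\widetilde d\ge\theta/2\}$. Either $P_1({\cal S}^c)\ge1/2$, or $P_W({\cal S})\ge c_0/4$ for some $W\in{\cal G}$ when $N$ is large. In both cases the error is at least $\theta/2$ with probability bounded below.

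For $s=0$, use the models just constructed with a small $s'>0$. The value of $L$ that they need for (\ref{A1}) and M$(r)$ does not depend on $s'$, and $\gamma$ is continuous at $s'=0$.
\end{proof}

The last two proofs use the Rudin--Shapiro polynomials (Rudin, 1959). For every $M$ there is $R_M(z)=\sum_{n=0}^{M-1}\pm z^n$ with $|R_M|\le C\sqrt M$ on the circle. For positive integers $p$ and $Q$, set
$$\Pi_{Q,M}(z)=(1-z^Q)^p\,R_M\big(z^{(p+1)Q}\big).$$

\begin{lem}\label{amp}
The non-zero coefficients of $\Pi_{Q,M}$ are the numbers $\pm\binom pi$, $0\le i\le p$, each index $i$ occurring $M$ times. Any $Q$ consecutive terms of $\Pi_{Q,M}\xi$ are i.i.d. If $g$ is a polynomial and $p+b\ge3$, then
$$\big[(1-z)^bg\,\Pi_{Q,M}\big]=O(M^{s+1/2})\qquad(M\to\infty).$$
\end{lem}
\begin{proof}
The $M$ translates of $(1-z^Q)^p$ have disjoint supports. All lags are multiples of $Q$, so times in different classes modulo $Q$ involve disjoint sets of innovations. The function $H=(1-z)^bg\,(1-z^Q)^p$ satisfies $|H^{(i)}|\le C|\lambda|^{3-i}$. By Bernstein's inequality, the $i$-th derivative of $R_M(z^{(p+1)Q})$ is $O(M^{i+1/2})$. Apply Lemma \ref{sob} with $\Psi=C\sqrt M$.
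\end{proof}

\begin{proof}[Proof of Theorem \ref{noinfo}]
{\bf Step 1: a small filter with a large output.} Let $\widetilde\xi=\xi_0-\xi_1$. For a median $\mu$ we have $\Pr(|\widetilde\xi|\ge y)\ge\frac12\Pr(|\xi_0-\mu|\ge y)$. As $r_s\le2$, (\ref{heavy}) also holds for $\widetilde\xi$. Choose $x_n\to\infty$ such that $q_n=\E\min(1,\widetilde\xi^2/x_n^2)$ satisfies $x_n^{r_s}q_n\to\infty$. With $M_n=\lceil(x_n^{r_s}/q_n)^{1/2}\rceil$, and since $1/r_s=s+1/2$,
$$M_nq_n\to\infty,\qquad M_n^{s+1/2}/x_n\to0 .$$
Take $Q=N^2$ and $p\ge3+k+|d_0|+|d_1|$. Put $\Pi_n=x_n^{-1}\Pi_{Q,M_n}$ and $W=\Pi_n\xi$.

Esseen's (1968) inequality states that, for independent $U_i$ with symmetrizations $\widetilde U_i$,
$$\sup_y\Pr\Big(y\le\sum U_i\le y+1\Big)\le C\Big(\sum\E\min(1,\widetilde U_i^2)\Big)^{-1/2}.$$
Hence $\sup_y\Pr(|W_0-y|\le y_0)\to0$ for every fixed $y_0$.

The matrix ${\bf W}=(W_{t-jN})_{1\le t\le N,\,0\le j<N}$ has i.i.d.\ entries. Fix a column and choose a unit vector orthogonal to the other columns, as a function of them. One of its coordinates has modulus at least $N^{-1/2}$. Conditioning on all entries except the corresponding one, we see that the distance from the column to the span of the others tends to infinity in probability. The reciprocals of these distances are the norms of the rows of ${\bf W}^{-1}$. So ${\bf W}$ is invertible with probability tending to one, and $\|{\bf W}^{-1}\|\to0$ in probability.

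\medskip\noindent{\bf Step 2: two priors.} Let $g(z)=\sum_{j<N}g_jz^{jN}$, with independent standard normal coefficients that are independent of $\xi$. Under hypothesis $i$, take $d=d_i$ and
$$A=1+(1-z)^{d_i-k}g\,\Pi_n .$$
By Lemma \ref{amp}, $A\in{\cal C}(s,\epsilon_0)$ with prior probability tending to one. The filter of $Y$ is $(1-z)^{k-d_i}$ plus a polynomial, so (\ref{model}) converges.

The sample equals $y^{(i)}+{\bf W}(g_j)_j$, where $y^{(i)}$ is the sample of $(1-z)^{k-d_i}\xi$ and does not depend on $n$. Conditioning on $\xi$, we bound the total variation distance between the two mixtures by
$$\E\min\big(1,\|{\bf W}^{-1}\|\,|y^{(0)}-y^{(1)}|\big)\longrightarrow0 ,$$
with $\|{\bf W}^{-1}\|=\infty$ for singular ${\bf W}$. The events $\{|\widetilde d-d_i|<|d_1-d_0|/2\}$ are disjoint. The two prior averages of the error probability thus have sum at least $1-o(1)$. Letting $n\to\infty$ proves the theorem.
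\end{proof}

\begin{proof}[Proof of Theorem \ref{point}]
{\bf Step 1: the filter.} Fix $p\ge2D+3+1/\nu$. We take
$$A=1+(1-z)^{d-d_1}\sum_{i\ge1}\Pi_i,\qquad\Pi_i=\epsilon_i\,\frac{\Pi_{Q_i,M_i}}{\|\Pi_{Q_i,M_i}\|_{\ell^\nu}},\qquad0<\epsilon_i\le2^{-i}.$$
The denominator is a constant times $M_i^{1/\nu}$, and $1/\nu>s+1/2$. Given $Q_i$, Lemma \ref{amp} lets us choose $M_i$ with $[(1-z)^{d-d_1}\Pi_i]\le2^{-i}\epsilon_0$. Then $A\in{\cal C}(s,\epsilon_0)$. By stability, any $Q_i$ consecutive terms of $\Pi_i\xi$ are independent copies of $\epsilon_i\xi_0$.

Put $Y^i=(1-z)^{k-d_1}\Pi_i\xi$. The coefficients of $(1-z)^{k-d_1}$ are $O(u^{-2-1/\nu})$, so they are in $\ell^q$ for some $q<\min(1,\nu)$. Hence $\E|Y^i_t|^q\le C\epsilon_i^q$. Since $Y^i_t$ is stable, its filter has $\ell^\nu$ norm $O(\epsilon_i)$. Thus $\alpha\in\ell^\nu$, the series (\ref{model}) converges, and $Y=(1-z)^{k-d}\xi+\sum_iY^i$.

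The same moment bound controls the error made by truncating $(1-z)^{k-d_1}$, uniformly in $Q_i$ and $M_i$. So, as $Q_i\to\infty$ and whatever $M_i$, the finite-dimensional laws of $Y^i$ converge to those of $Y^*=\epsilon_i(1-z)^{k-d_1}\xi$.

\medskip\noindent{\bf Step 2: choice of the parameters.} Suppose that $\Pi_1,\dots,\Pi_{i-1}$ and $\epsilon_i$ are chosen. Let $Y^-=(1-z)^{k-d}\xi+\sum_{n<i}Y^n$. Both $Y^-$ and $Y^*$ satisfy A$(2,1/\nu)$ for some $L$.

Apply Proposition \ref{main} to them with smoothness $1/\nu$, $K=\log^2N$ and $r<\nu$ close to $\nu$. The variable $N^{1-2/\nu}S_N^2$ converges in law to a positive stable variable. On the set ${\cal A}_N'=\{ja:a\in{\cal A}_N,\ 1\le j\le\ell\}$, the quantity $N^{1-2/\nu}\delta_N(a)$ is bounded by a negative power of $N$. By a union bound, for both processes, $T_N(a)/(v(a)S_N^2)\to1$ in probability, uniformly on ${\cal A}_N'$.

Let $b_N=(\min{\cal A}_N)^{(d_1-d)/2}$, which tends to infinity. We can choose $N=N_i>N_{i-1}$ so that each of the following has probability greater than $1-1/i$:
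\begin{itemize}
\item[(a)] for $Y^-$, $\ T_N(a)\le b_NN^{2/\nu-1}a^{2d}$ on ${\cal A}_N'$;
\item[(b)] for $Y^*$, there is $\Theta>b_N^{-1}N^{2/\nu-1}$ such that $|T_N(a)/(\Theta a^{2d_1})-1|<1/i$ on ${\cal A}_N'$.
\end{itemize}
Condition (b) defines an open subset of $\R^N$. Choose $Q_i$, with $M_i$ as in Step 1, so large that $Y^i$ also satisfies (b) with probability greater than $1-1/i$. Finally, require the later $\epsilon_n$ to be so small that $\sum_{n>i}Y^n$ satisfies (a) with probability greater than $1-1/i$. By the moment bound of Step 1, a condition $\epsilon_n\le c_i2^{-n}$ suffices. Each $\epsilon_n$ is subject to finitely many such conditions, so the induction can proceed.

The map from the sample to $\sqrt{T_N(a)}$ is a seminorm. The ratio of the bound in (a) to $\Theta a^{2d_1}$ is at most $b_N^{-2}$. With probability at least $1-3/i$, the full process therefore has $T_{N_i}(a)=(1+o(1))\Theta a^{2d_1}$ uniformly on ${\cal A}_{N_i}'$. This proves the convergence to $d_1$.

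\medskip\noindent{\bf Step 3: stationarity.} Let $d<d_1<1-1/\nu$. Then the coefficients of $(1-z)^{-d}$ and $(1-z)^{-d_1}$ are in $\ell^\nu$. Cut the coefficients of
$$(1-z)^{-d_1}(1-z^Q)^p=(1+z+\dots+z^{Q-1})^p(1-z)^{p-d_1}$$
into consecutive blocks of length $(p+1)Q$. The first two blocks have $\ell^\nu$ norm at most $C$. For $u\ge2pQ$ the coefficient is $O(Q^pu^{d_1-p-1})$. So the $n$-th block has norm at most $Cn^{d_1-p-1}$, uniformly in $Q$.

Multiplying a block by $R_M(z^{(p+1)Q})$ multiplies its norm by $M^{1/\nu}$, because the translates are disjoint. Summing the powers $\min(1,\nu)$ of these norms gives $\|(1-z)^{-d_1}\Pi_i\|_{\ell^\nu}\le C\epsilon_i$. The coefficients of $(1-z)^{-d}A$ are therefore in $\ell^\nu$, and $X$ is well defined.
\end{proof}

\end{document}
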